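# Recoding by Practice Alone: Which Codes Can a Partial Contrast Network Be Taught?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Grossberg's (1976) model of feature detector development with partial contrast, all active cells learn from the same pattern at once. We ask which codes a teacher can install just by choosing what patterns to show, and for how long. A code is a list of $N$ distinct, positive, normalized classifying vectors with $n$ components. The teacher knows the initial code and may use any pattern. The signal function $f$ is strictly increasing, is $C^1$ at positive signals, and vanishes at zero.

Let $n\ge3$. If the quenching threshold is zero and $f$ is $C^1$ with $f'(0)=0$, then any code can be changed exactly into any other in at most $2N+4n$ trials. Almost every target needs at least $N(n-1)/n$ trials. If instead $f'(0)>0$, no bound exists even for two cells. With a positive threshold, every recoding is possible if and only if the threshold is below $1/n$. For zero threshold and $f(w)=w^p$, we find exactly how many cells can be recoded at will. In particular, when $n=2$ and the order of the cells is kept, this number is one for $p\le1$, three for $1<p\le2$, and unlimited for $p>2$.

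## 1. Introduction

Grossberg (1976) studied a network whose cells compete for input patterns, and whose active cells move their classifying vectors toward the pattern being shown. For the *choice rule*, under which the cell with the largest signal learns, he proved that sufficiently sparse patterns keep their initial classification. He also argued that a drifting sequence of patterns can recode nearly every cell (his Fig. 8), so that the last phase of a critical period can erase what came before. Adaptive resonance theory was developed to prevent such recoding (Carpenter and Grossberg, 1987).

This paper asks how far the effect goes. Can a teacher decide what the new code will be? If so, how many trials does it take?

We study the *partial contrast rule*, which Grossberg introduced in the same paper to give detectors tuning curves. At zero threshold every cell then learns on every trial, and all cells move toward the same point. One might expect practice to do little but herd them together. We show that, with three or more features and a signal function that suppresses small signals, practice can put each cell at its own prescribed position. For large networks about two trials per cell suffice, however close together the cells start or finish.

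Steering many points with one control is called ensemble controllability, or universal interpolation. Cuchiero et al. (2020) and Agrachev and Sarychev (2022) obtain it from Lie bracket conditions. Cheng et al. (2023) and Cai and Duan (2025) obtain it from nonlinearity combined with affine operations. Ruiz-Balet and Zuazua (2023) and Álvarez-López et al. (2024) bound the number of switches for rectified linear fields. From these last two papers we borrow the plan of using one coordinate to tell the points apart while the other coordinates are adjusted.

These results rely on being able to reverse the vector fields or to use arbitrary affine operations. A teacher can do neither, since no pattern repels classifying vectors. Section 5 gives a case in which the bracket condition holds for every $N$, yet four cells cannot be controlled. To my knowledge the reachable codes of Grossberg's model have not been determined before. The proofs are in the Appendix.

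## 2. The Network and Its Teacher

A *pattern* is a point $\theta$ of the simplex $\Delta=\{\theta\in\mathbb R^n:\theta_i\ge0,\ \sum\theta_i=1\}$. The vertices $e_1,\dots,e_n$ are the *pure* patterns, and $c=(1/n,\dots,1/n)$ is the *uniform* pattern. Cell $j$ has a classifying vector $z^{(j)}$ and receives the signal $S_j=\theta\cdot z^{(j)}$. It is *active* if $S_j$ exceeds the quenching threshold $\varepsilon\ge0$. Equations (6) and (8) of Grossberg (1976) are

$$\dot z^{(j)}=(\theta-z^{(j)})\,x_j, \tag{1}$$

$$x_j=\frac{f(S_j)}{\sum_{S_k>\varepsilon}f(S_k)}\ \text{ if }S_j>\varepsilon,\qquad x_j=0\ \text{ otherwise.} \tag{2}$$

Throughout, $f$ is continuous and strictly increasing on $[0,1]$, is $C^1$ on $(0,1]$, and has $f(0)=0$.

The set $\Delta^\circ$ of strictly positive patterns is invariant under (1). A *code* is a list $Z=(z^{(1)},\dots,z^{(N)})$ of distinct points of $\Delta^\circ$. Distinctness is needed because equal vectors stay equal. A *trial* presents one pattern for a finite time, and a *schedule* is a finite sequence of trials. We say that $Z^0$ can be *recoded* into $Z^*$ if some schedule, which may depend on both, carries $Z^0$ exactly to $Z^*$.

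Suppose that $\varepsilon<1/n$. During a trial each active signal moves monotonically toward $|\theta|^2\ge1/n$, so the set of active cells does not change. If that set is not empty, the denominator in (2) stays between positive bounds and can be removed by a change of time. Thus a trial fixes the inactive cells and moves all active cells by the same map $\varphi_\theta^t$, the time $t$ map of

$$\dot z=f(\theta\cdot z)(\theta-z). \tag{3}$$

Every $t\ge0$ is available. Durations will be measured in this time scale.

## 3. Noise Suppression and Rapid Recoding

Grossberg (1973) showed that a recurrent network suppresses noise when its signal function is faster than linear at small activities. The standard examples, $w^2$ and the sigmoid $w^2/(a+w^2)$, have $f'(0)=0$. This condition decides whether a bounded number of trials can install every code.

**Theorem 1 (Rapid Recoding).** *Let $n\ge3$, $\varepsilon=0$, and $f\in C^1[0,1]$.*

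*(a) If $f'(0)=0$, every code can be recoded into every other in at most $2N+4n$ trials.*

*(b) If $f'(0)>0$ and $N\ge2$, then for every initial code and every $m$, some code cannot be reached in $m$ trials.*

*(c) In either case, the codes reachable from a given code in fewer than $N(n-1)/n$ trials have measure zero.*

*Remarks.* For fixed $n$, the bound in (a) has the best possible order in $N$. For given initial and final codes, the schedule in (a) also works for all sufficiently small $\varepsilon>0$, because its signals have a positive lower bound.

The schedule uses three mechanisms.

**A) Alignment.** A few trials string the cells out very close to an edge of $\Delta$. The position of a cell along the edge serves as its address.

**B) Writing.** Next, $N$ nearly pure patterns are shown. Each cell retains a weighted sum of their small impurities, with weights that depend on its address. The durations can be chosen to make the weight matrix invertible. A different faint trace can then be left in each cell.

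**C) Amplification.** Since $f'(0)=0$, a cell with a tiny coordinate $z_k$ responds to $e_k$ only after a long delay, and the delay is very sensitive to $z_k$. Pure patterns therefore turn the faint traces into large prescribed differences.

This sets everything except the addresses. The addresses are set by an earlier round along a different edge.

## 4. The Role of the Quenching Threshold

Without a threshold, a linear or slower-than-linear signal function cannot separate cells. The appropriate measure of separation is Hilbert's projective distance (see Birkhoff, 1957),

$$d(z,z')=\max_i\log(z_i/z_i')-\min_i\log(z_i/z_i'). \tag{4}$$

**Theorem 2 (No Differentiation).** *Let $n\ge2$ and $\varepsilon=0$, and let $f(w)/w$ be nonincreasing. Then no schedule increases the distance (4) between two cells.*

An arbitrarily small threshold removes this obstruction.

**Theorem 3 (Threshold Recoding).** *Let $n\ge3$, $N\ge1$ and $\varepsilon>0$. Every code can be recoded into every other if and only if $\varepsilon<1/n$.*

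*Remark.* The mechanism differs from that of Section 3. The teacher gathers the cells just below threshold and releases them one at a time. Released cells continue to learn, but the later trials can be allowed for in advance.

## 5. What Changes with Only Two Features?

If $n=2$, a classifying vector is determined by its first coordinate. When $\varepsilon=0$, no schedule changes the order of the cells. There is also a less obvious constraint, for which Grossberg's example $f(w)=w^2$ is the borderline case.

**Theorem 4 (Two Features).** *Let $n=2$, $\varepsilon=0$, and $f(w)=w^p$ with $p>1$.*

*(a) If $p\le2$, then for any four cells at positions $y_1<y_2<y_3<y_4$, no schedule decreases*

$$\chi=\frac{(y_3-y_2)(y_4-y_1)}{(y_2-y_1)(y_4-y_3)}. \tag{5}$$

*(b) If $p>2$, or if $N\le3$, every code can be recoded into every code with the same order.*

*Remark.* For $p=2$, the fields (3) span all polynomial fields of degree at most three. Their brackets therefore generate all polynomial fields. If trials could be reversed, any two equally ordered codes could be joined. Thus (a) is due entirely to the one-way character of learning. It is an instance of the expansion of cross-ratios by maps with negative Schwarzian derivative (de Melo and van Strien, 1993).

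A single cell can always be moved to a target by showing a pattern just beyond it. Theorems 1, 2 and 4 hence settle the case $f(w)=w^p$, $\varepsilon=0$. The largest number of cells that can be recoded at will is as follows.

| | $0<p\le1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| $n=2$, order kept | 1 | 3 | unlimited |
| $n\ge3$ | 1 | unlimited | unlimited |

## 6. The End of a Critical Period

Under the hypotheses of Theorem 1(a), the last $2N+4n$ trials of a critical period can replace the learned code by any code at all. The property of $f$ that permits this is the one that suppresses noise in short term memory.

The theorem counts trials. It does not bound their duration or the precision they require. Theorem 3 gives no count. One case with $n\ge3$ and $f\in C^1[0,1]$ is left open: if $\varepsilon=0$, $f'(0)>0$, and $f(w)/w$ increases somewhere, we do not know exactly when schedules of unbounded length reach every code.

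## Appendix

Solutions of (3) have the form

$$\varphi_\theta^t(z)=\theta+\kappa(z-\theta),\qquad \kappa=\exp\Big(-\int_0^tf(\theta\cdot\varphi_\theta^s z)\,ds\Big). \tag{A1}$$

Let $\varepsilon<1/n$. A trial with $c$ gives every cell the signal $1/n$, so it contracts all cells toward $c$ by any chosen ratio in $(0,1]$. The flow of $e_k$ obeys $\dot z_k=(1-z_k)f(z_k)$ and preserves the ratios among the other coordinates. Equivalently, if $z$ is represented by a positive multiple $y$, only $y_k$ changes. Flows will be run backward only to compute preimages.

**Lemma 1.** *Let $Z$ be a code. Let $g$ be either a linear function that is nonconstant on $\Delta$, or the function $z_1/z_2$. There is a pattern $\theta$, with all coordinates above $\varepsilon$, such that the values $g(\varphi_\theta^tz^{(j)})$ are distinct for all small $t\ne0$.*

*Proof.* Suppose that $g(z)=g(z')=r$ with $z\ne z'$. In the two cases, the difference of the values has time derivative

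$$(g(\theta)-r)\big(f(\theta\cdot z)-f(\theta\cdot z')\big)\quad\text{or}\quad(\theta_1-r\theta_2)\Big(\frac{f(\theta\cdot z)}{z_2}-\frac{f(\theta\cdot z')}{z_2'}\Big).$$

If $z_2\ne z_2'$, the last factor is nonzero for $\theta$ near $c$. In every other case each factor vanishes only on a hyperplane section of $\Delta$, since $f$ is strictly increasing. Choose $\theta$ near $c$ and off these finitely many hyperplanes. ∎

### Proof of Theorem 1(a)

In this part $\varepsilon=0$, $f\in C^1[0,1]$ and $f'(0)=0$. Let $\Phi:\mathbb R\to(0,1)$ be the increasing bijection with $\Phi'=(1-\Phi)f(\Phi)$ and $\Phi(0)=1/2$. Put $T=\Phi^{-1}$ and $R=\Phi/(1-\Phi)$. Then

$$0<(\log\Phi)'(\tau)\le(\log R)'(\tau)=\frac{f(\Phi(\tau))}{\Phi(\tau)}\to0\qquad(\tau\to-\infty). \tag{A2}$$

Parametrize the edges of $\Delta$ by $E_{ab}(\tau)=\Phi(\tau)e_a+(1-\Phi(\tau))e_b$. The flow of $e_a$ translates $\tau$. The *$(a,b)$-address* of $z\in\Delta^\circ$ is $T(z_a/(z_a+z_b))$.

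Fix the initial code. A *family* is a continuous map $Y:K\to\Delta^N$ on a compact set $K$. It *costs $m$* if it is a uniform limit of outcomes of $m$-trial schedules whose patterns and durations depend continuously on $\xi\in K$. Uniform limits of families that cost $m$ also cost $m$. Applying a further trial that is continuous in $\xi$ adds one to the cost.

Approximation will give exact results through the following observation.

**(B)** Let $K\subset(\Delta^\circ)^N$ be a closed ball with center $Z^*$ and radius $r$. If $G:K\to\Delta^N$ is continuous and $|G(\xi)-\xi|\le r$, then $G$ takes the value $Z^*$.

This is Brouwer's theorem applied to $\xi\mapsto Z^*+\xi-G(\xi)$.

**Lemma 2 (Alignment).** *Let $n\ge2$ and $a\ne b$. There is a linear function $\lambda$, nonconstant on $\Delta$, such that*

$$z\mapsto E_{ab}\big(\alpha\lambda(z-c)+\beta\big)$$

*is a limit of three-trial schedules that depend continuously on $(\alpha,\beta)$. The limit is uniform for $z\in\Delta$ and for $(\alpha,\beta)$ in compact subsets of $(0,\infty)\times\mathbb R$. If $n=2$, then $\lambda(z-c)$ is a positive multiple of $z_a-1/2$.*

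*Proof.* The logarithm of coordinate $a$ of $\varphi_{e_b}^t(z)$ is

$$G_t(z)=\log z_a-\log(1-z_b)+\log\big(1-\Phi(T(z_b)+t)\big).$$

As $t\to\infty$, uniformly near $c$,

$$dG_t\to\frac{dz_a}{z_a}+\Big(1-\frac{f(1)}{f(z_b)}\Big)\frac{dz_b}{1-z_b}.$$

Let $\lambda$ be this limit at $c$. If $n\ge3$, then $\lambda(e_a-e_k)=n$ for $k\ne a,b$. If $n=2$, then $\lambda=2f(1)f(1/2)^{-1}dz_a$ along $\Delta$.

Put $\eta=\exp G_t(c)$, which tends to zero. Contract toward $c$ by the ratio $\delta=\alpha f(\eta)/\eta$, which also tends to zero, and then present $e_b$ for time $t$. Coordinate $a$ becomes

$$w=\eta\exp\{\delta(\lambda(z-c)+o(1))\}=\eta+\alpha f(\eta)\big(\lambda(z-c)+o(1)\big).$$

Since $f'$ tends to zero at the origin, $f=f(\eta)(1+o(1))$ between $\eta$ and $w$. As $T'(w)=1/((1-w)f(w))$, it follows that $T(w)-T(\eta)\to\alpha\lambda(z-c)$.

Finally present $e_a$ for time $\beta-T(\eta)$, which is positive for large $t$. Coordinate $a$ tends to $\Phi(\alpha\lambda(z-c)+\beta)$. The coordinates other than $a,b$ tend to zero after the second trial and decrease during the third. ∎

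**Lemma 3.** *If $\tau_1,\dots,\tau_N$ are distinct, there are $0=t_0<t_1<\dots<t_N$ such that the matrix $[R(\tau_j-t_{l-1})-R(\tau_j-t_l)]_{j,l=1}^N$ is invertible.*

*Proof.* It suffices to show that the functions $R(\tau_j)-R(\tau_j-t)$ are linearly independent on $t>0$. For then their values at some $N$ points form an invertible matrix, and we can take differences of successive columns.

Suppose there is a relation with coefficients $\gamma_j$, not all zero. Letting $t\to\infty$ gives $\sum\gamma_jR(\tau_j)=0$. Hence $\sum\gamma_jR(\tau_j-t)=0$ for $t>0$.

Let $L(s)=\int_0^\infty e^{-st}R(-t)\,dt$ for $\operatorname{Re}s>0$. The Laplace transform of $R(\tau_j-t)$ differs from $e^{-s\tau_j}L(s)$ by an entire function. So $L(s)\sum\gamma_je^{-s\tau_j}$ is entire, and $L$ extends meromorphically to the plane. Since $R(-t)\to0$, we have $sL(s)\to0$ as $s\downarrow0$. Thus $L$ has no pole at $0$.

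We finish with Landau's argument for positive integrands. By monotone convergence, $(-1)^kL^{(k)}(0)=\int_0^\infty t^kR(-t)\,dt$. Summing the Taylor series gives $\int_0^\infty e^{\delta t}R(-t)\,dt<\infty$ for some $\delta>0$. But this integrand tends to infinity by (A2). ∎

**Lemma 4 (Writing and Amplification).** *Let $n\ge3$, and let $\tau^*\in\mathbb R^N$ have distinct entries. There are $t^*>0$ and a neighborhood $U$ of $\tau^*$ with the following property. Suppose that a family $Y:K\to(\Delta^\circ)^N$ has $(a,b)$-addresses $\tau(\xi)\in U$. If the family $(E_{ab}(\tau_j(\xi)-t^*))_j$ costs $m$, then $Y$ costs $m+N+2n-3$.*

*Proof.* Let $(a,b)=(1,2)$. Take the $t_l$ of Lemma 3 for $\tau^*$, and put $t^*=t_N$. The index $k$ ranges over $3,\dots,n$.

*Writing.* Start from the points $E_{12}(\tau_j-t^*)$. Contract toward $c$ by the ratio $1-n\eta$, so that every $z_k$ equals $\eta$. Then, for $l=N,\dots,1$, present for time $t_l-t_{l-1}$ the pattern with

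$$\theta_2=0,\qquad\theta_k=\eta(1+u_{lk}),\qquad\theta_1=1-\sum_k\theta_k.$$

Here $|u_{lk}|\le1$ and $\eta$ is small. Let $\kappa_{jl}$ be the factor (A1) for cell $j$ in trial $l$. By (A1), coordinate $k$ of cell $j$ ends at exactly $\eta(1+h_{jk})$, where

$$h_{jk}=\sum_lW_{jl}u_{lk},\qquad W_{jl}=(1-\kappa_{jl})\prod_{i<l}\kappa_{ji}. \tag{A3}$$

The $W_{jl}$ are $C^1$ in $(\tau,\eta,u)$, including at $\eta=0$. There the cells move along the edge, so $\prod_{i\le l}\kappa_{ji}=(1-\Phi(\tau_j))/(1-\Phi(\tau_j-t_l))$. Since $1/(1-\Phi)=1+R$, at $\eta=0$ we get

$$W_{jl}=(1-\Phi(\tau_j))\,[R(\tau_j-t_{l-1})-R(\tau_j-t_l)].$$

This matrix is invertible at $\tau^*$. By the implicit function theorem there is $\rho>0$ such that (A3) has a continuous solution $u(\tau,\eta,h)$, with $|u_{lk}|\le1$, for $|\tau-\tau^*|<\rho$, $0\le\eta<\rho$ and $|h_{jk}|<\rho$. Let $U=\{|\tau-\tau^*|<\rho\}$. As $\eta\to0$, the addresses after these $N+1$ trials tend uniformly to the $\tau_j$.

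*Amplification.* Choose $\gamma\in(0,1)$ with $\gamma/(1-\gamma)<\rho$. Starting from $Y(\xi)$, run the flows of $e_3,\dots,e_n$ backward in turn. Each lowers one entry $y_k$ as far as we please. So fixed durations give $\sum_kz_k\le\gamma$ for all cells and all $\xi$.

Now run each of these flows backward once more, for time $-T(\eta)$. Just before the run for $e_k$, the value $T(z_k)$ is bounded independently of $\xi$ and $\eta$. By (A2), that run changes $z_k$ to $\Phi(T(z_k)+T(\eta))=\eta(1+o(1))$. The later runs multiply $z_k$ by the same factor as $z_1+z_2$, and this factor lies in $[1,1/(1-\gamma)]$. For small $\eta$, the resulting coordinates therefore have the form $\eta(1+h_{jk}(\xi))$, with $h$ continuous and $|h_{jk}|<\rho$.

Write these values exactly, by means of (A3). Then perform the $2(n-2)$ pure trials forward. These trials preserve addresses, and their effect on $z_3,\dots,z_n$ does not depend on addresses. So the outcome agrees with $Y(\xi)$ in coordinates $3,\dots,n$, and its addresses tend uniformly to those of $Y(\xi)$ as $\eta\to0$. We have used $1+N+2(n-2)$ trials. ∎

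We now prove (a). By Lemma 1 with $t<0$, at the price of one final trial, we may assume that the target $Z^*$ has distinct $(1,2)$-addresses $\tau^*$. Take $t^*$ and $U$ from Lemma 4. Let $K$ be a closed ball about $Z^*$ whose addresses $\tau(\xi)$ lie in $U$, and put $\sigma_j(\xi)=\tau_j(\xi)-t^*$.

By Lemmas 1 and 2, there are distinct $\mu_j$ such that the constant family $(E_{23}(\mu_j+\beta))_j$ costs 4 for every real $\beta$. For $\beta>0$, let $Y_\beta(\xi)$ consist of the normalizations of the positive vectors

$$\Phi(\sigma_j(\xi))\,e_1+\big(1-\Phi(\sigma_j(\xi))\big)E_{23}(\mu_j+\beta)+\beta^{-1}\sum_{k\ge4}e_k.$$

Their $(2,3)$-addresses are the constants $\mu_j+\beta$. By Lemma 4 for the edge $(2,3)$, each $Y_\beta$ costs $N+2n+1$. Letting $\beta\to\infty$, so does the family $(E_{12}(\sigma_j(\xi)))_j$.

By Lemma 4 for the edge $(1,2)$, the identity map of $K$ costs $2N+4n-2$. By (B), $Z^*$ is reached exactly in that many trials. With the final trial, the total is $2N+4n-1$. ∎

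### Proof of Theorem 1(b) and (c)

Fix a trial of positive duration, and put $s=|\theta|^2$. By (A1), it sends $z$ to a multiple of $z+r\theta$, where $r=1/\kappa-1$ depends only on $S=\theta\cdot z$. The final signal is $\tilde S=s+\kappa(S-s)$.

Since $\dot S=(s-S)f(S)$, we have $d\tilde S/dS=\kappa f(\tilde S)/f(S)$ for $S\ne s$. Comparing this with the derivative of $s+\kappa(S-s)$ gives

$$\frac{d\log r}{d\log S}=\frac S{f(S)}\cdot\frac{f(\tilde S)-f(S)}{\tilde S-S}\in[0,\Lambda],\qquad\Lambda=\frac{\max f'}{\inf f(w)/w}.$$

If $f'(0)>0$, then $1\le\Lambda<\infty$.

Let the ratios $z_i/z_i'$ have minimum $e^{-a}$ and maximum $e^b$, so that $a,b\ge0$. Then $S/S'\in[e^{-a},e^b]$, and hence $r/r'\in[e^{-\Lambda a},e^{\Lambda b}]$. Every ratio $(z_i+r\theta_i)/(z_i'+r'\theta_i)$ lies in the latter interval. So $m$ trials multiply the distance (4) by at most $\Lambda^m$. This distance is unbounded on $\Delta^\circ$, which proves (b).

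The outcome of $m$ trials is a $C^1$ function of $mn$ parameters. Its range has measure zero if $mn<N(n-1)$, which proves (c). ∎

### Proof of Theorem 2

By (3),

$$\frac d{dt}\log\frac{z_i}{z_i'}=\frac{\theta_i}{z_i}\Big(f(S)-\frac{z_i}{z_i'}f(S')\Big)-\big(f(S)-f(S')\big).$$

Let $i$ maximize $z_i/z_i'$, with value $M\ge1$. Then $S\le MS'$. Since $f$ increases and $f(w)/w$ does not, $f(S)\le Mf(S')$. So the first term is nonpositive at every maximizing index. By symmetry it is nonnegative at every minimizing index. The second term does not depend on $i$. Hence the right derivative of $d(z,z')$ is nonpositive. ∎

### Proof of Theorem 3

If $\varepsilon\ge1/n$, a cell at $c$ is never active and cannot move. So let $0<\varepsilon<1/n$. As before, $\varphi$ denotes the flow (3), without a threshold.

Let $q^{(i)}\in\Delta^\circ$ have every coordinate except the $i$th equal to $\varepsilon$. Let $\theta$ be a pattern with $\theta_i=0$ and all other coordinates positive. A *chain* is a set of $N$ points on the open segment from $q^{(i)}$ to such a $\theta$. Number the points $a^{(1)},\dots,a^{(N)}$ by decreasing distance from $q^{(i)}$.

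**Lemma 5 (Release).** *For each chain there are a linear function $\lambda$, nonconstant on $\Delta$, and a neighborhood $V$ of $(a^{(j)})_j$ with the following property. Every code with $\lambda(z^{(1)})>\dots>\lambda(z^{(N)})$ can be recoded into every code in $V$.*

*Proof.* Some coordinate of $\theta$ exceeds $1/n$. So we may assume that $i=2$ and $\theta_1>\varepsilon$. Write $q=q^{(2)}$. Let $\Theta$ be a compact neighborhood of $\theta$ in the face $\theta_2=0$, on which the first coordinate exceeds $\varepsilon$ and coordinates $3,\dots,n$ are positive. Every $\theta'\in\Theta$ has $\theta'\cdot q=\varepsilon$.

The schedule will end with $N$ rounds. Round $j$ presents $c$ for time $h_j$, then $e_1$ for time $\sigma$, then some $\theta^{(j)}\in\Theta$ for time $t_j$. Cell $j$ will enter the last of these three trials at a point $b^{(j)}$.

*Step 1.* Regard the targets $y^{(j)}$ and the quantities $b^{(j)},h_j,\sigma$ as given. For $j=N,\dots,1$, choose $\theta^{(j)}$ in the face, and $t_j$, so that $\varphi_{\theta^{(j)}}^{t_j}(b^{(j)})=y^{(j)}$. Then replace $y^{(1)},\dots,y^{(j-1)}$ by their preimages under the three flows of round $j$.

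Consider the data $y^{(j)}=a^{(j)}$, $b^{(j)}=q$, $h_j=\sigma=0$. The recursion then gives $\theta^{(j)}=\theta$ and $t_j>0$. The preimages remain on the open segment, where cells are active for $c$, $e_1$ and $\theta$. Each step depends continuously on the data, since the segment meets the face transversally.

Hence there is $\rho>0$ such that the recursion succeeds for all data within $\rho$ of these, with $\theta^{(j)}\in\Theta$, $t_j>0$, and cells $1,\dots,j-1$ active throughout round $j$. Let $V$ be the corresponding set of targets.

*Step 2.* Fix $\sigma\in(0,\rho)$ such that $\varphi_{e_1}^\sigma(q)$ is within $\rho$ of $q$. This point has signal above $\varepsilon$ for every $\theta'\in\Theta$. Choose $q'\in\Delta^\circ$ with $q_1'=\varepsilon$ and $q_k'<\varepsilon$ for $k\ge3$. If $q'$ is close enough to $q$, then $q''=\varphi_{e_1}^\sigma(q')$ is within $\rho$ of $q$, and

$$\theta'\cdot q'<\varepsilon<\theta'\cdot q''\qquad(\theta'\in\Theta). \tag{A4}$$

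Take a pattern $\pi$ beyond $q'$ on the ray from $c$. Then $\pi_1<\varepsilon$, and $\varphi_\pi^t(c)=q'$ for some $t$. Let $\lambda$ be the differential at $c$ of the first coordinate of $\varphi_\pi^t$. It is nonzero along $\Delta$ because $\varphi_\pi^t$ is a local diffeomorphism.

*Step 3.* Given a code with decreasing values of $\lambda$, contract it toward $c$ by a small ratio $\delta$. Then present $\pi$ for time $t+\sqrt\delta$. All cells are active in both trials. As $\delta\to0$ the cells tend to $q'$, and for small $\delta$,

$$\varepsilon>z_1^{(1)}>\dots>z_1^{(N)}.$$

Choose $h_j$ so that the uniform trial of round $j$ lifts the first coordinate of cell $j$ above $\varepsilon$, while those of cells $j+1,\dots,N$ stay below. This can be done with all $h_j\to0$ as $\delta\to0$.

By this choice and (A4), cells $j+1,\dots,N$ are inactive in the other two trials of round $j$. Thus $h_j$ and $b^{(j)}$ do not depend on any $\theta^{(l)}$ or $t_l$. Also $b^{(j)}\to q''$, so by (A4) cell $j$ is active in the third trial of round $j$. For small $\delta$, Step 1 now supplies the remaining patterns and durations. ∎

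We next show that, from any initial code, every relabeling of every code in $V$ is reachable. Choose $v\ne0$, supported on three coordinates, with $\sum v_k=0$ and $\lambda(v)=0$. After a change of sign, exactly one coordinate $v_i$ is negative. The ray from $q^{(i)}$ in direction $v$ therefore carries a second chain, on which $\lambda$ is constant. Let $\lambda'$ and $V'$ belong to this chain.

By Lemma 1, one trial makes the values of $\lambda'$ distinct. By Lemma 5, all of $V'$ is then reachable under some labeling of the cells. But $V'$ contains codes whose $\lambda$-values are in any prescribed order. A second use of Lemma 5 proves the claim.

Let $\mathcal B$ be the set of codes that can be recoded into the target $Z^*$. Let $\overline{\mathcal B}$ be its closure in $(\Delta^\circ)^N$. It remains to show that $\overline{\mathcal B}$ contains a labeled chain, since $\mathcal B$ then meets a reachable neighborhood of that chain.

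Define a continuous map $P_k$ of $\Delta^\circ$ by replacing $z_k$ with $\min(z_k,\varepsilon)$ and keeping the ratios among the other coordinates. We claim that

$$P_k\overline{\mathcal B}\subset\overline{\mathcal B}, \tag{A5}$$

where $P_k$ acts on every cell. By continuity it suffices to treat $Z\in\mathcal B$.

Run the flow of $e_k$ backward on the cells with $z_k>\varepsilon$, leaving the others fixed, until the least of their $k$th coordinates lies in $(\varepsilon,\varepsilon+\delta]$. Then dilate all cells from $c$, by a ratio $1+O(\delta)$, until that coordinate equals $\varepsilon$. Both steps are inverses of trials, and a cell with $z_k\le\varepsilon$ keeps this property. After at most $N$ repetitions, every cell has it. The dilations move cells by $O(\delta)$, and the other steps preserve the ratios that $P_k$ preserves. So for small $\delta$ the cells stay in $\Delta^\circ$ and end within $O(\delta)$ of $P_kZ$. This proves (A5).

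Represent a cell by a positive multiple $y$, so that $P_k$ can only lower $y_k$. Apply the maps $P_k$, $k\in I$, cyclically. If some entry of $y$ is never lowered, then $y$ has a nonzero limit. In that limit $z_k\le\varepsilon$ for all $k\in I$. Note also that the inequality $z_k\ge\varepsilon$, once true, stays true. We use three choices of $I$ in succession, starting from $Z^*$.

1. Take $I=\{1,\dots,n\}$. A nonzero limit is impossible, since $n\varepsilon<1$. So every entry is lowered at some step, and after finitely many steps all coordinates of all cells are at least $\varepsilon$.

2. Continue with $I=\{k:k\ne2\}$. All cells converge to $q^{(2)}$. Running the flow of $e_2$ backward from nearby members of $\mathcal B$ shows that $(c,\dots,c)\in\overline{\mathcal B}$. Thus $\mathcal B$ contains a code with all coordinates above $\varepsilon$. By Lemma 1 with $t<0$, we may take its ratios $z_1/z_2$ to be distinct.

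3. Apply $I=\{3,\dots,n\}$ to this code. The ratios $z_1/z_2$ are preserved. The cells converge to distinct points with $z_3=\dots=z_n=\varepsilon$ and $z_1,z_2>\varepsilon$.

These last points form a chain on the segment from $q^{(2)}$ to $(1-(n-2)\varepsilon,0,\varepsilon,\dots,\varepsilon)$. By (A5) it lies in $\overline{\mathcal B}$. ∎

### Proof of Theorem 4

Identify a cell with its first coordinate.

(a) Write (3) as $\dot z=v(z)$. If $\theta=c$, then $v$ is affine. Otherwise put $b=\theta_1-\theta_2$, $S=bz+\theta_2$ and $s=|\theta|^2$. Then $v=(s-S)S^p/b$, and

$$v'''=b^2p(p-1)S^{p-3}\big[(p-2)s-(p+1)S\big]\le0.$$

In terms of divided differences,

$$\frac d{dt}\log\chi=v[y_2,y_3]+v[y_1,y_4]-v[y_1,y_2]-v[y_3,y_4]=-(y_3-y_1)(y_4-y_2)\,v[y_1,y_2,y_3,y_4].$$

The second equality can be checked on $1,z,z^2,z^3$. The last divided difference is a value of $v'''/6$, so $\chi$ does not decrease.

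(b) Number the cells in increasing order, and let scalar functions act on each coordinate of $\mathbb R^N$. Call a continuous map $X:K\to\mathbb R^N$ *attainable* if it is a uniform limit of maps $\alpha(\xi)Z(\xi)+\beta(\xi)$. Here $\alpha>0$ and $\beta$ are continuous scalars, and $Z(\xi)$ is the outcome of a schedule, of any fixed length, that is continuous in $\xi$.

Attainability is preserved by uniform limits and by increasing affine maps that are continuous in $\xi$. If $X$ is attainable, Lemma 2 with $(a,b)=(1,2)$ and $(2,1)$ shows that $\Phi(X)$ and $1-\Phi(-X)$ are uniform limits of outcomes. Hence, for fixed $\tau$ and for continuous $\delta(\xi)$ of either fixed sign, attainability is preserved by

$$A_\delta(x)=\frac{\Phi(\tau+\delta x)-\Phi(\tau)}{\delta\,\Phi'(\tau)}=x+a_2\delta x^2+a_3\delta^2x^3+O(\delta^3).$$

It is therefore also preserved by

$$A_{-\delta}(A_\delta(x))=x+2(a_3-a_2^2)\delta^2x^3+O(\delta^3).$$

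Put $v(z)=(1-z)z^p$, so that $\Phi'=v(\Phi)$. At $z=\Phi(\tau)$,

$$2a_2=v',\qquad6(a_3-a_2^2)=vv''-\tfrac12(v')^2.$$

The last expression tends to $-1/2$ as $z\to1$. If $p>2$, it is asymptotic to $\tfrac12p(p-2)z^{2p-2}>0$ as $z\to0$. So $\tau$ can be chosen with $a_2\ne0$. If $p>2$, it can also be chosen to give $a_3-a_2^2$ either sign.

Iterate the first map $k$ times with $\delta=\pm s/(ka_2)$, or the second with $2|a_3-a_2^2|\delta^2=s/k$, and let $k\to\infty$. By the convergence of Euler's method, attainability is preserved by the time $s$ maps of the fields $\pm x^2$, and of $\pm x^3$ if $p>2$. This holds for any continuous $s(\xi)>0$ for which the flows exist on the family. The flows of $\pm1$ and $\pm x$ are affine, so they preserve it too.

We now use the theorem of Chow (1939) and Krener (1974) in the following form. Suppose that a set of smooth vector fields on a connected manifold is closed under change of sign, and that its Lie algebra spans every tangent space. Then any two points are joined by a finite composition of its flows with positive times. The composition can be chosen so that the endpoint has full rank as a function of the times.

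Apply this on $\{x_1<\dots<x_N\}$. If $N\le3$, the fields $1,x,x^2$ span, by Vandermonde's determinant. If $p>2$, the identity $[x^2\partial_x,x^k\partial_x]=(k-2)x^{k+1}\partial_x$ supplies all monomials, and these span for every $N$.

So there is a closed ball $K$ about $Z^*$, and there are positive times, continuous in $\xi\in K$, for which the composition carries $Z^0$ to $T(\xi)$. Thus $\xi\mapsto T(\xi)$ is attainable. Applying $\Phi$, the identity map of $K$ is a uniform limit of outcomes. By (B), $Z^*$ is reached exactly. ∎
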